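# A Short Convergence Proof for Three Methods for Variational Inequalities with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

Antipin's modified Lagrangian, proximal, and gradient methods for variational inequalities with coupled constraints are shown to be a single process consisting of two projections. One estimate then proves that all three converge to a Kuhn–Tucker pair. It is assumed that such a pair exists, the operator is monotone and continuous, and the constraint function is smooth, symmetric, and convex on the diagonal. For the last two methods, the original Lipschitz and step-length conditions are retained. The limit solves the inequality if the constraints are convex in their second argument.

## 1. STATEMENT OF THE PROBLEM

Let $\Omega_0\subseteq\mathbb R^d$ be closed and convex, $F:\mathbb R^d\to\mathbb R^d$, and $g:\mathbb R^d\times\mathbb R^d\to\mathbb R^m$. We seek $v^*\in\Omega_0$ with $g(v^*,v^*)\le0$ such that

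$$\langle F(v^*),w-v^*\rangle\ge0\quad\text{for all } w\in\Omega_0 \text{ with } g(v^*,w)\le0. \tag{1.1}$$

Denote by $G(v)$ the $m\times d$ Jacobian of $g(v,\cdot)$ at $w=v$, and put

$$\gamma(v)=g(v,v),\qquad A(v,p)=F(v)+G(v)^\top p.$$

The Kuhn–Tucker system of (1.1) asks for $v^*\in\Omega_0$ and $p^*\ge0$ satisfying

$$\langle A(v^*,p^*),w-v^*\rangle\ge0\quad\forall w\in\Omega_0,\qquad \langle\gamma(v^*),p-p^*\rangle\le0\quad\forall p\ge0. \tag{1.2}$$

We work under the following assumptions.

**A1.** $F$ is monotone and continuous on $\Omega_0$.

**A2.** $g$ is differentiable, and $g(v,w)=g(w,v)$ for $v,w\in\Omega_0$. On $\Omega_0$, the components of $\gamma$ are convex and $G$ is continuous.

**A3.** System (1.2) has a solution.

Antipin [1] proposed three methods for (1.1) and proved a convergence theorem for each by a separate calculation. Related processes were studied in [2, 3]. The proofs in [1] use all of A1–A3, although the printed statements do not list them all. Joint differentiability enters in formula (3.4) of that paper, the multiplier $p^*$ in its Section 5, and continuity in the passage to the limit. The proofs establish convergence to a solution of (1.2), which is then identified with a solution of (1.1). Section 5 below shows that the printed statements fail without A3, and that the first two also fail without continuity of $F$ or convexity of $g$ in $w$. The theorems must therefore be read with these conditions.

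The methods have counterparts in [4] (proximal method of multipliers), [5, 6] (predictor–corrector method), and [7] (extragradient method). Treating an extragradient step as an inexact proximal step is also a known idea. In [8–10], it is developed by means of maximal monotone operators and their enlargements, and convergence of the iterates is obtained for relative errors bounded away from one. Process (3.3) below is the approximate proximal-extragradient scheme of [11]. Estimate (3.5) is Korpelevich's estimate [7], essentially in the form of [12, Lemma 3.1]. Neither is claimed to be new.

In this paper, we observe that all three methods of [1] have the form (3.3) for the same monotone operator, and that the step-length tests of [1] measure exactly the error term of this process. The three calculations are thereby replaced by one sum of three inequalities (Sections 2 and 3). No maximality, enlargement, or cited convergence result is needed. Section 4 treats steps that approach their upper bound, a case allowed by the statements of [1] but not covered by its proofs.

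## 2. REDUCTION TO A MONOTONE PROBLEM

For $v,w\in\Omega_0$ and $h=w-v$, symmetry gives $g(v+th,v)=g(v,v+th)$ for $0\le t\le1$. The two partial derivatives of $g$ at $(v,v)$ in the direction $h$ thus coincide. By the chain rule and the convexity of $\gamma$,

$$\frac{d}{dt}\gamma(v+th)\Big|_{t=0+}=2G(v)h,\qquad\text{and hence}\qquad \gamma(w)-\gamma(v)-2G(v)(w-v)\ge0. \tag{2.1}$$

This observation is due to [1], as is the weight $1/2$ below. For pairs $z=(v,p)$ and $x=(w,q)$, define

$$[z,x]=\langle v,w\rangle+\tfrac12\langle p,q\rangle,\qquad \|z\|^2=[z,z],\qquad T(z)=\bigl(A(v,p),\,-\gamma(v)\bigr).$$

Let $Z=\Omega_0\times\mathbb R^m_+$. The projection $\pi$ onto $Z$ in this norm consists of the ordinary projections $\pi_{\Omega_0}$ and $\pi_+$ onto the factors. System (1.2) becomes

$$[T(z^*),x-z^*]\ge0\quad\forall x\in Z. \tag{2.2}$$

**Property 1.** *Under* A1 *and* A2, *the operator $T$ is monotone on $Z$.*

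Indeed, by A1 and (2.1), every term on the right of the following identity is nonnegative:

$$\begin{aligned}[T(z)-T(x),z-x]={}&\langle F(v)-F(w),v-w\rangle\\&+\tfrac12\langle p,\gamma(w)-\gamma(v)-2G(v)(w-v)\rangle\\&+\tfrac12\langle q,\gamma(v)-\gamma(w)-2G(w)(v-w)\rangle.\end{aligned}$$

**Property 2.** *If the components of $g$ are convex in $w$ and $(v^*,p^*)$ solves* (1.2), *then $v^*$ solves* (1.1).

The second inequality in (1.2) means that $\gamma(v^*)\le0$ and $\langle p^*,\gamma(v^*)\rangle=0$. For $w\in\Omega_0$ with $g(v^*,w)\le0$, the first one then gives

$$\langle F(v^*),w-v^*\rangle\ge-\langle p^*,G(v^*)(w-v^*)\rangle\ge\langle p^*,\gamma(v^*)-g(v^*,w)\rangle\ge0.$$

## 3. THE THREE METHODS AS ONE PREDICTION-TYPE PROCESS

We recall methods (6.2), (7.1), and (8.1) of [1], omitting terms that do not affect the minimizers. All start from $z^0=(v^0,p^0)\in Z$ and update the multiplier by

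$$p^{n+1}=\pi_+(p^n+\alpha_n\gamma(\bar v^n)).$$

*Method I (modified Lagrange function).* Here $\alpha_n=\alpha>0$, $\bar p^n=p^{n+1}$, and $\bar v^n=v^{n+1}$ minimizes over $w\in\Omega_0$ the function

$$\tfrac12|w-v^n|^2+\alpha\langle F(v^{n+1}),w\rangle+\tfrac12|\pi_+(p^n+\alpha g(v^{n+1},w))|^2.$$

*Method II (proximal).* Here $\bar p^n=\pi_+(p^n+\alpha_n\gamma(v^n))$, and $\bar v^n=v^{n+1}$ minimizes over $w\in\Omega_0$ the function

$$\tfrac12|w-v^n|^2+\alpha_n\langle F(v^{n+1}),w\rangle+\alpha_n\langle\bar p^n,g(v^{n+1},w)\rangle.$$

*Method III (gradient).* Here $\bar p^n$ is as in Method II, and

$$\bar v^n=\pi_{\Omega_0}(v^n-\alpha_nA(v^n,\bar p^n)),\qquad v^{n+1}=\pi_{\Omega_0}(v^n-\alpha_nA(\bar v^n,\bar p^n)). \tag{3.1}$$

As in [1], the implicit steps of Methods I and II are assumed to be realizable. In both methods, the first-order condition at the minimizer is precisely the second equation in (3.1). Put $\bar z^n=(\bar v^n,\bar p^n)$ and

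$$e^n=\begin{cases}0&\text{in Method I},\\ \alpha_n\bigl(0,\ \gamma(v^n)-\gamma(\bar v^n)\bigr)&\text{in Method II},\\ \alpha_n\bigl(A(\bar v^n,\bar p^n)-A(v^n,\bar p^n),\ \gamma(v^n)-\gamma(\bar v^n)\bigr)&\text{in Method III}.\end{cases} \tag{3.2}$$

Comparing components, we see that each method satisfies

$$\bar z^n=\pi\bigl(z^n-\alpha_nT(\bar z^n)+e^n\bigr),\qquad z^{n+1}=\pi\bigl(z^n-\alpha_nT(\bar z^n)\bigr). \tag{3.3}$$

Following [1], in Methods II and III we assume that $\gamma$ is Lipschitz on $\Omega_0$ with constant $L_\gamma$. In Method III, the same is assumed of $F$ and $G$, with constants $L_F$ and $L_G$. Then

$$\|e^n\|\le\alpha_nL|\bar v^n-v^n|, \tag{3.4}$$

where $L^2=\frac12L_\gamma^2$ in Method II, and $L^2=2L_F^2+2C^2L_G^2+\frac12L_\gamma^2$ in Method III whenever $|\bar p^n|\le C$. The step length is chosen by one of two rules.

**(a)** $0<\varepsilon\le\alpha_n<1/L$. In Method III, $C$ is a bound for all $|\bar p^n|$, as postulated after (8.6) in [1].

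**(b)** A fixed trial step $\hat\alpha>0$ is repeatedly multiplied by a fixed $\theta\in(0,1)$ until $\|e^n\|^2\le(1-\varepsilon)|\bar v^n-v^n|^2$, where $0<\varepsilon<1$. No bound on the multipliers is assumed.

Rule (a) is (7.2) and (8.2) of [1], and rule (b) is (7.3) and (8.3).

**Theorem.** *Let* A1–A3 *hold. Let $z^n$ be generated by Method* I, *or by Method* II *or* III *under the above Lipschitz conditions with rule* (a) *or* (b). *Then $\|z^n-z^*\|$ is nonincreasing for every solution $z^*$ of* (1.2), *and $z^n$ converges to a solution $(v',p')$ of* (1.2). *If the components of $g$ are convex in $w$, then $v'$ solves* (1.1).

**Proof.** Write $z,\bar z,z^+,e$ for $z^n,\bar z^n,z^{n+1},e^n$, and let $b=\alpha_nT(\bar z)$. The two projections in (3.3), and Property 1 together with (2.2), give

$$[z-b-z^+,\,z^+-z^*]\ge0,\qquad [z-b+e-\bar z,\,\bar z-z^+]\ge0,\qquad [b,\,\bar z-z^*]\ge0.$$

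Add these inequalities. The vector $b$ cancels, and expanding the remaining products into squares yields

$$\|z^+-z^*\|^2+\bigl(\|\bar z-z\|^2-\|e\|^2\bigr)+\|\bar z-z^+-e\|^2\le\|z-z^*\|^2. \tag{3.5}$$

In every case, $\|e\|\le|\bar v^n-v^n|\le\|\bar z-z\|$. Hence $\|z^n-z^*\|$ is nonincreasing, $z^n$ is bounded, and $\|\bar z^n-z^n\|^2-\|e^n\|^2\to0$.

The steps are bounded away from zero. Only rule (b) needs checking. All trial multipliers have norm at most $\sup_n(|p^n|+\hat\alpha|\gamma(v^n)|)<\infty$. Taking this number as $C$ in (3.4), we see that every trial step with $\alpha L\le\sqrt{1-\varepsilon}$ is accepted.

In Method I, under rule (b), and under rule (a) with $\sup_n\alpha_nL<1$, we have $\|e^n\|\le\sigma\|\bar z^n-z^n\|$ for a fixed $\sigma<1$. Therefore,

$$\liminf_{n\to\infty}\|\bar z^n-z^n\|=0. \tag{3.6}$$

The remaining case of (3.6), rule (a) with $\sup_n\alpha_nL=1$, is proved in Section 4.

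Choose a subsequence along which $z^n$ and $\bar z^n$ tend to the same point $z'\in Z$. Then $e^n\to0$ along it. The first projection in (3.3) gives

$$[T(\bar z^n),x-\bar z^n]\ge\alpha_n^{-1}[z^n-\bar z^n+e^n,\,x-\bar z^n]\quad\forall x\in Z. \tag{3.7}$$

The right side tends to zero, so $z'$ solves (2.2) by continuity. We may now take $z^*=z'$. The nonincreasing sequence $\|z^n-z'\|$ has a subsequence tending to zero, so $z^n\to z'$. The last assertion is Property 2. □

## 4. STEP LENGTHS APPROACHING THE UPPER BOUND

The proofs in [1] use the inequality $1-\alpha_n^2L^2\ge\varepsilon$, which rule (a) does not imply. For steps satisfying it, Section 3 is complete. We now prove (3.6) under rule (a) without this margin.

We may assume $L>0$. Then $\alpha_n$ and $\bar z^n$ are bounded. Since $\|e^n\|\le|\bar v^n-v^n|$, estimate (3.5) gives

$$\bar p^n-p^n\to0,\qquad |\bar v^n-v^n|^2-\|e^n\|^2\to0,\qquad \bar z^n-z^{n+1}-e^n\to0. \tag{4.1}$$

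First we show that $\bar v^n-v^{n+1}\to0$. In Method II, this difference is zero. In Method III, let $(\alpha,v,\bar v,v^+,p)$ be any limit point of $(\alpha_n,v^n,\bar v^n,v^{n+1},\bar p^n)$, and put

$$\xi=F(\bar v)-F(v),\qquad \eta=(G(\bar v)-G(v))^\top p,\qquad \delta=|\gamma(\bar v)-\gamma(v)|.$$

By (4.1), we have $\bar v-v^+=\alpha(\xi+\eta)$ and

$$|\bar v-v|^2=\alpha^2\bigl(|\xi+\eta|^2+\tfrac12\delta^2\bigr)\le\alpha^2\bigl(2|\xi|^2+2|\eta|^2+\tfrac12\delta^2\bigr)\le\alpha^2L^2|\bar v-v|^2\le|\bar v-v|^2.$$

Equality holds throughout, so $\xi=\eta$ and $\delta=L_\gamma|\bar v-v|$. The latter equality makes $\gamma$ affine on the segment from $v$ to $\bar v$. Indeed, $\gamma(v+t(\bar v-v))$ lies in the balls of radii $t\delta$ and $(1-t)\delta$ about $\gamma(v)$ and $\gamma(\bar v)$, which have only one common point.

By (2.1), the function $\frac12\langle p,\gamma(w)\rangle-\langle G(v)^\top p,w\rangle$ attains its minimum over $\Omega_0$ at $w=v$. It is affine on the segment and has zero slope at $v$, so $\bar v$ is also a minimizer. The first-order condition at $\bar v$ gives

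$$0\le\langle\eta,v^+-\bar v\rangle=-2\alpha|\eta|^2.$$

Thus $\eta=0$ and $\bar v=v^+$, as required.

Next, whenever $\gamma_i(v^n)>0$, we have $\bar p_i^n-p_i^n=\alpha_n\gamma_i(v^n)$. Hence $\pi_+\gamma(v^n)\to0$ by (4.1). Since $\bar v^n-v^{n+1}\to0$, also $\pi_+\gamma(\bar v^n)\to0$, and so $p_i^{n+1}\le p_i^n+o(1)$ for each $i$. It follows that

$$\sum_ip_i^{n+1}\le\sum_ip_i^n-|p^{n+1}-p^n|+o(1).$$

These sums are nonnegative, so $p^{n+1}-p^n\to0$ along a subsequence. Along it, $\bar z^n-z^{n+1}\to0$. Relations (4.1) then give $e^n\to0$, next $\bar v^n-v^n\to0$, and finally (3.6). □

## 5. THE ROLE OF THE ASSUMPTIONS

**5.1. Existence of a multiplier.** Let $\Omega_0=\mathbb R$, $F=1$, and $g(v,w)=(v-w)^2$. Every point solves (1.1), and $\gamma=G=0$. Each method gives $p^n=p^0$ and $v^{n+1}=v^n-\alpha_n$. All the hypotheses printed in Theorems 1–3 of [1] hold, yet $v^n\to-\infty$. Thus A3 cannot be replaced by solvability of (1.1).

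**5.2. Convexity in $w$.** This condition is listed in Theorem 3 of [1], but not in Theorems 1 and 2. Let

$$\Omega_0=[-1,1]\times[0,1],\qquad F=(-1,0),\qquad g(v,w)=v_1+w_1-2v_2w_2(v_1-w_1)^2.$$

Here $\gamma(v)=2v_1$, $G=(1,0)$, and A1–A3 hold. The origin solves (1.1), and with $p=1$ it is a saddle point of the Lagrange function.

The constant sequence $v^n=(0,1)$, $p^n=1$ satisfies Methods I and II with step $1/4$. Indeed, in either method the minimized function exceeds its value at $w=(0,1)$ by at least $\frac12(1-w_2)w_1^2\ge0$. However, $(0,1)$ does not solve (1.1), as the choice $w=(1,1)$ shows.

**5.3. Continuity of $F$.** Let $\Omega_0=\mathbb R^2$ and $g=-1$. Put $F(v)=(v_1,0)$ for $v_1>0$, $F(0)=0$, and $F(v)=(-1,0)$ elsewhere. This operator is monotone, and the origin is the only solution. From $v^0=(1,1)$, $p^0=0$, Methods I and II with constant step $\alpha$ give $v^n=((1+\alpha)^{-n},1)\to(0,1)$.

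**5.4. Monotonicity in norm.** As in the estimates of [1], this refers to the pair $(v^n,p^n)$. It fails for $v^n$ alone. For $\Omega_0=\mathbb R$, $F=-1$, and $g=v+w$, the only solution is $v^*=0$, but every method started at $v^0=p^0=0$ gives $v^1\ne0$.

**5.5. Smoothness of $g$.** Theorem 3 of [1] lists only differentiability and convexity in $w$. These suffice for Method III, where $\gamma$ and $G$ are Lipschitz, because joint differentiability is needed only for (2.1). To see this, let $u_t=v+th$ and $0<s<1$. As $t\to s$, symmetry, convexity in $w$, and continuity of $G$ give

$$\begin{aligned}\gamma(u_t)-\gamma(u_s)&=\bigl(g(u_t,u_t)-g(u_t,u_s)\bigr)+\bigl(g(u_s,u_t)-g(u_s,u_s)\bigr)\\&\le2(t-s)G(u_s)h+o(|t-s|).\end{aligned}$$

The convex function $t\mapsto\gamma(u_t)$ therefore has derivative $2G(u_s)h$ at $s$. Integrating from $0$ yields (2.1).

In Methods I and II, continuity of $G$ can be dropped by Minty's argument [13]. By Property 1, we may replace $T(\bar z^n)$ by $T(x)$ in (3.7), which gives $[T(x),x-z']\ge0$ on $Z$. Substitute $z'+t(x-z')$ for $x$, divide by $t$, and let $t\downarrow0$. This gives (2.2), since along a segment $2G(u_t)h$ is the right derivative of a convex function and hence is right-continuous.
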